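# A SHORT PROOF OF THE BOUNDEDNESS THEOREM FOR THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amaldi and Hauser showed that the relaxation method with bounded step sizes, applied to a finite and possibly infeasible system of linear inequalities, stays in a ball whose radius is linear in a condition number of the data. We deduce their theorem from one elementary lemma, which says that an explicit maximum of quadratic functions never increases along a run. The proof also replaces their factor $2^{3n/2}$ by the rank $m$ of the system. A change of weights gives $2\sqrt m$, which is optimal up to a constant.

**AMS subject classifications.** Primary 15A39. Secondary 90C05, 68T05.

**Key words.** Relaxation method, perceptron cycling theorem, potential function, condition number.

## 1. Introduction

The relaxation method [1, 8] looks for a solution of a system of linear inequalities by repeatedly picking a violated inequality and moving along its normal. For the system $a\cdot x>0$ $(a\in A)$, where $A\subset\mathbb R^n\setminus\{0\}$ is finite and nonempty, a *run* with step sizes at most $U>0$ is a sequence satisfying

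$$x_{i+1}=x_i+\eta_ia_i,\qquad a_i\in A,\qquad a_i\cdot x_i\le0,\qquad 0\le\eta_i\le U.\tag{1.1}$$

If the system is infeasible, a run can always be continued, and one asks how far it can travel.

For $\eta_i\equiv1$, every run is bounded. This is the perceptron boundedness theorem, due to Efron [5], Minsky and Papert [7], and Block and Levin [3]. Amaldi and Hauser [2, Theorem 6.1] admitted arbitrarily small steps and made the bound explicit. Their argument leads to

$$\|x_i\|\le2\max\Big(\|x_0\|,\;U\max_{a\in A}\|a\|\cdot\big[\kappa(\hat A)\,2^{3n/2}+1\big]\Big),\tag{1.2}$$

where $\hat A$ consists of the normalised elements of $A$ and $\kappa$ is the condition number recalled in Section 3. They construct a norm whose unit ball is an intersection of cylinders. The radii are produced by an algorithm, two lemmas analyse its output, and three more lemmas and a corollary establish the invariance of the ball.

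Two recent papers construct other invariant sets. Czerwiński, Dadush, Ergen, Ghosh, Lasota and Orlikowski [4, Theorem 2] obtain the bound $(2/\delta)^{n-1}$ for unit vectors, $x_0=0$ and $U=1$. Here $\delta$ is the least nonzero distance from an element of $A$ to a subspace spanned by elements of $A$. Their set is built by induction on the dimension, as a convex hull of pieces indexed by chains of subspaces. Harks [6] uses polarity and face cuts to build invariant polytopes for a related greedy rule, in which the inner product may be replaced by a nonsymmetric form.

In this note we prove that, with $m=\operatorname{rank}(A)$,

$$\|x_i\|^2\le\|x_0\|^2+\Big(m\,\kappa(\hat A)\,U\max_{a\in A}\|a\|\Big)^2.\tag{1.3}$$

This implies both (1.2) and the bound quoted from [4]. The entire proof consists of inequality (3.2), Lemma 4.1 and the rescaling in Theorem 5.1. It needs no recursive construction and no induction on the dimension, and its tools are Pythagoras' theorem and the Cauchy–Schwarz inequality.

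The closest earlier work is [2]. The condition number, the cylinders, and the idea of comparing the cylinder of a set $B$ with those of $\emptyset$ and $B\cup\{a\}$ all come from that paper. What is new here is to encode the cylinders in one potential function with weights in closed form, and to examine only a largest set attaining the potential at the *end* of a step.

One point about the statement needs care. In the last lines of their proof, Amaldi and Hauser replace $\kappa(\hat A)$ by $\kappa(A)\min_{a\in A}\|a\|^m$, and the theorem is printed in that form. The minimum has to be a maximum. Corollary 5.2 proves the corrected statement, and Example 5.3 shows that the printed one can fail for vectors of unequal length. All quotations from [2] refer to its report version.

Section 2 motivates the potential, and Sections 3–5 contain the proof. Sections 6 and 7 are supplements on the optimal order of the bound and on inhomogeneous systems.

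As for notation, $\|\cdot\|$ is the Euclidean norm, $\hat a=a/\|a\|$ and $\hat A=\{\hat a:a\in A\}$. The orthogonal projections onto $\operatorname{span}(B)$ and its orthogonal complement are $\pi_B$ and $\pi_{B^\perp}$, with $\operatorname{span}(\emptyset)=\{0\}$.

## 2. The Geometric Idea

This section is motivation only. A step of length at most $1$ along a unit vector $a$, started where $a\cdot x\le0$, ends where $a\cdot x\le1$. It may increase $\|x\|^2$, but it cannot increase

$$\|\pi_{\{a\}^\perp}x\|^2+\max\big((a\cdot x)^2,1\big)=\max\big(\|x\|^2,\ \|\pi_{\{a\}^\perp}x\|^2+1\big).$$

In this expression a small component along $a$ is discarded, and a fixed charge is paid in its place.

With several vectors, we allow the component in the span of any independent subset $B$ to be discarded at a charge $\rho_B^2$, and take the largest of the resulting values. The charges will grow so fast that, if the term of $B$ is increasing at the end of a step along $a$, then the term of $\emptyset$ or of $B\cup\{a\}$ takes precedence over it. The sublevel sets of this maximum are intersections of cylinders, as in [2].

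## 3. The Condition Number and the Weights

Let $\mathcal I(A)$ be the family of linearly independent subsets of $A$, including $\emptyset$. For $B\in\mathcal I(A)$, let $\operatorname{vol}(B)$ be the $\#B$-dimensional volume of the parallelepiped spanned by $B$. Thus $\operatorname{vol}(\emptyset)=1$ and

$$\operatorname{vol}(B\cup\{a\})=\operatorname{vol}(B)\,\|\pi_{B^\perp}a\|\qquad(a\notin\operatorname{span}(B)).\tag{3.1}$$

The condition number of [2] is

$$\kappa(A):=\max\{1/\operatorname{vol}(B):\ \emptyset\ne B\in\mathcal I(A)\}.$$

We assign to $B\in\mathcal I(A)$ the weight

$$\rho_B:=\frac{\#B}{\operatorname{vol}(B)}\le m\,\kappa(A).$$

If all elements of $A$ have norm at most $1$, then $\operatorname{vol}(B)\le1$ by (3.1). For $a\in A\setminus\operatorname{span}(B)$ it follows that

$$\|\pi_{B^\perp}a\|\;\rho_{B\cup\{a\}}=\frac{\#B+1}{\operatorname{vol}(B)}\ge\rho_B+1.\tag{3.2}$$

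## 4. The Potential Function and its Monotonicity

Define

$$f_B(z):=\|\pi_{B^\perp}z\|^2+\rho_B^2,\qquad f(z):=\max_{B\in\mathcal I(A)}f_B(z).$$

Since $f_\emptyset(z)=\|z\|^2$, we have

$$\|z\|^2\le f(z)\le\|z\|^2+m^2\kappa(A)^2.\tag{4.1}$$

**LEMMA 4.1.** *Let $A$ be a finite set of nonzero vectors of norm at most $1$. If $a\in A$, $a\cdot z\le1$ and $\eta\ge0$, then $f(z)\le f(z-\eta a)$.*

*Proof.* Choose $B\in\mathcal I(A)$ of largest cardinality with $f_B(z)=f(z)$, and put $y=\pi_{B^\perp}z$. It suffices to show that $a\cdot y\le0$, for then

$$f(z-\eta a)\ge f_B(z-\eta a)=f_B(z)-2\eta\,a\cdot y+\eta^2\|\pi_{B^\perp}a\|^2\ge f(z).$$

Suppose that $a\cdot y>0$. Then $a\notin\operatorname{span}(B)$, so $B':=B\cup\{a\}$ is independent. Put $c=\|\pi_Ba\|$ and $s=\|\pi_{B^\perp}a\|>0$, so that $s^2\le1-c^2$. The inequality $f_\emptyset(z)\le f_B(z)$ says that $\|\pi_Bz\|\le\rho_B$. Hence

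$$0<a\cdot y=a\cdot z-\pi_Ba\cdot\pi_Bz\le1+c\rho_B.$$

The span of $B'$ is the orthogonal sum of $\operatorname{span}(B)$ and the line through the unit vector $\pi_{B^\perp}a/s$. Therefore $\|\pi_{B'^\perp}z\|^2=\|y\|^2-(a\cdot y)^2/s^2$, and (3.2) gives

$$\begin{aligned}
s^2\big(f_{B'}(z)-f_B(z)\big)&=s^2\rho_{B'}^2-s^2\rho_B^2-(a\cdot y)^2\\
&\ge(1+\rho_B)^2-(1-c^2)\rho_B^2-(1+c\rho_B)^2\\
&=2(1-c)\rho_B\ \ge\ 0.
\end{aligned}$$

So $B'$ also attains the maximum at $z$, contrary to the choice of $B$. □

## 5. Boundedness in the Homogeneous Case

**THEOREM 5.1.** *Let $A\subset\mathbb R^n\setminus\{0\}$ be a finite set of rank $m$, and let $\lambda=U\max_{a\in A}\|a\|$. Every run (1.1) satisfies*

$$\|x_i\|^2\le\|x_0\|^2+\big(m\,\kappa(\hat A)\,\lambda\big)^2\qquad\text{for all }i.$$

*Proof.* Let $f$ be the potential of $\hat A$, and put $z_i=x_i/\lambda$. Then $z_{i+1}=z_i+t_i\hat a_i$ with $t_i=\eta_i\|a_i\|/\lambda\in[0,1]$, and $\hat a_i\cdot z_{i+1}\le t_i\le1$. Lemma 4.1 gives $f(z_{i+1})\le f(z_i)$. By (4.1),

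$$\|z_i\|^2\le f(z_i)\le f(z_0)\le\|z_0\|^2+m^2\kappa(\hat A)^2.$$

Multiplying by $\lambda^2$ finishes the proof. □

The theorem of Amaldi and Hauser follows at once.

**COROLLARY 5.2.** *Every run (1.1) satisfies (1.2), and also*

$$\|x_i\|\le2\max\Big(\|x_0\|,\;U\max_{a\in A}\|a\|\cdot\Big[\max_{a\in A}\|a\|^m\,\kappa(A)\,2^{3n/2}+1\Big]\Big).\tag{5.1}$$

*Proof.* Theorem 5.1 gives (1.2), because $m\le2^{3n/2}$ and $\sqrt{u^2+v^2}\le2\max(u,v)$ for $u,v\ge0$. By (3.1), adjoining a unit vector does not increase volume. Hence there is an $m$-element set $B\in\mathcal I(A)$ with

$$\kappa(\hat A)=\frac1{\operatorname{vol}(\hat B)}=\frac{\prod_{a\in B}\|a\|}{\operatorname{vol}(B)}\le\max_{a\in A}\|a\|^m\,\kappa(A).$$

This gives (5.1). □

For unit vectors, (3.1) also shows that $\kappa(A)\le\delta^{-(m-1)}$. In the setting of [4], Theorem 5.1 therefore gives $\|x_i\|\le m\,\delta^{-(m-1)}\le(2/\delta)^{n-1}$.

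When all vectors have the same length, (5.1) is exactly the bound printed in [2, Theorem 6.1]. In general, the factor $\max\|a\|^m$ cannot be replaced by the printed $\min\|a\|^m$.

**EXAMPLE 5.3.** Let $\varepsilon=1/16$, $A=\{(1,\varepsilon),(-1,\varepsilon),(0,-\varepsilon)\}$, $U=1$ and $x_0=(-1/2,0)$. The three pairs in $A$ have volumes $2\varepsilon,\varepsilon,\varepsilon$, and the shortest vector has length $\varepsilon$. So $\kappa(A)=1/\varepsilon$, and the printed bound equals $2\sqrt{1+\varepsilon^2}\,(8\varepsilon+1)<4$.

Now take $\eta_i=1$ and $a_i=((-1)^i,\varepsilon)$. Then $x_i=((-1)^{i+1}/2,\ i\varepsilon)$, and $a_i\cdot x_i=-1/2+i\varepsilon^2\le0$ for $i\le128$. This run reaches $x_{128}=(-1/2,8)$. It can be continued forever, since the system is infeasible.

## 6. The Optimal Order of the Bound

The weights of Section 3 were chosen for brevity. A slightly longer calculation gives the correct dependence on the rank.

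**PROPOSITION 6.1.** *Theorem 5.1 holds with the factor $m$ replaced by $2\sqrt m$.*

*Proof.* The proof of Lemma 4.1 works for any nonnegative weights with $\rho_\emptyset=0$ and $s^2\rho_{B'}^2-s^2\rho_B^2\ge(1+c\rho_B)^2$. For the unit vectors of $\hat A$ we have $s^2+c^2=1$, and this condition reads

$$s^2\rho_{B'}^2-\rho_B^2\ge2c\rho_B+1.\tag{6.1}$$

Write $k=\#B$ and $K=1/\operatorname{vol}(B)\ge1$, and redefine $\rho_B:=\sqrt{2k(2K^2-1)}$. By (3.1), $s^2\rho_{B'}^2=(k+1)(4K^2-2s^2)$. Hence

$$s^2\rho_{B'}^2-\rho_B^2=2(k+1)c^2+4K^2-2\ge2kc^2+(2K^2-1)+1\ge2c\rho_B+1,$$

where the last step is the arithmetic–geometric mean inequality. Thus (6.1) holds. Since $\rho_B\le2\sqrt m\,\kappa(\hat A)$, the proof of Theorem 5.1 gives the claim. □

The next result shows that this bound is best possible up to a factor $2\sqrt2$. A lower bound of similar form in terms of $\delta$ appears in [4, Lemma 4].

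**PROPOSITION 6.2.** *For all $m\ge2$ and $K\ge1$ there is a set $A\subset\mathbb R^m$ of unit vectors with $\kappa(A)=K$, and a run with $x_0=0$ and $U=1$ that reaches a point of norm greater than $\sqrt{m-1}\,K$.*

*Proof.* Let $e_1,\dots,e_m$ be the standard basis. Put $s=1/K$, $c=\sqrt{1-s^2}$, $u=e_1+\dots+e_{m-1}$ and

$$a=\frac{c}{\sqrt{m-1}}\,u+se_m,\qquad A=\{\pm e_1,\dots,\pm e_{m-1},a\}.$$

By (3.1), every independent subset has volume at least $s$, with equality for bases. So $\kappa(A)=K$.

Unit steps along $-e_1,\dots,-e_{m-1}$ lead from $0$ to $-u$. At $-u+te_m$, a unit step along $a$ is admissible whenever $t\le c\sqrt{m-1}/s$, and it leaves the first $m-1$ coordinates in $[-1,0]$. For each $j<m$, a step along $e_j$ then brings the $j$-th coordinate to $0$, and a unit step along $-e_j$ returns it to $-1$. The net effect is to increase $t$ by $s$. Eventually $t>c\sqrt{m-1}/s$, and then the squared norm exceeds $(m-1)(1+c^2/s^2)=(m-1)K^2$. □

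## 7. The Inhomogeneous Case

Lemma 4.1 restricts only the point where a step ends. It therefore applies directly to systems $a^{[j]}\cdot x>b_j$.

**THEOREM 7.1.** *Let $a^{[1]},\dots,a^{[k]}\in\mathbb R^n\setminus\{0\}$ span a space of dimension $m$, and let $b\in\mathbb R^k$. Suppose that $x_{i+1}=x_i+\eta_ia^{[j_i]}$, where $0\le\eta_i\le U$ and $a^{[j_i]}\cdot x_i\le b_{j_i}$. Choose any numbers $w_j\ge\|a^{[j]}\|$, and put*

$$A_w=\{a^{[j]}/w_j:1\le j\le k\},\qquad\lambda=\max_j\frac{|b_j|+U\|a^{[j]}\|^2}{w_j}.$$

*Then $\|x_i\|^2\le\|x_0\|^2+\big(m\,\kappa(A_w)\,\lambda\big)^2$ for all $i$.*

*Proof.* Put $z_i=x_i/\lambda$ and $a=a^{[j_i]}/w_{j_i}$. Then $z_{i+1}-z_i$ is a nonnegative multiple of $a$, and $a\cdot z_{i+1}\le1$ by the choice of $\lambda$. By Lemma 4.1, the potential of $A_w$ does not increase along $(z_i)$. Now apply (4.1). □

The choice $w_j=\|a^{[j]}\|$ gives a bound whose condition number does not depend on $b$.

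To recover [2, Theorem 7.1], let $\tilde A\subset\mathbb R^{n+1}$ consist of $e_{n+1}$ and the vectors $\tilde a^{[j]}=(a^{[j]},-b_j)$. Let $L\ge1$ be the largest norm in $\tilde A$, let $\tilde\kappa$ be the condition number of its normalisation, and take $w_j=\|\tilde a^{[j]}\|$. Lifting an independent subset of $A_w$ to the corresponding vectors $\tilde a^{[j]}/w_j$ and adjoining $e_{n+1}$ preserves its volume. Hence $\kappa(A_w)\le\tilde\kappa$. Moreover $\lambda\le1+UL\le2\max(U,1)L$ and $2m\le2^{3(n+1)/2}$, so

$$\|x_i\|\le2\max\Big(\|(x_0,1)\|,\ 1+\max(U,1)\,L\big[\tilde\kappa\,2^{3(n+1)/2}+1\big]\Big).$$

This is the estimate to which the proof in [2] leads. The formula printed there converts $\tilde\kappa$ as discussed in Section 1, and it has $U$ where that proof has $\max(U,1)$. The latter is needed: for the single inequality $x>b$ on the line, with $b>0$, a run from $0$ can reach $b$ however small $U$ is.
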